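\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}

\title{\bfseries Plain Geometric Gaps for Shellsort:\\
A Sharp Worst Case for Almost Every Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shellsort gap sequences that do best in practice are close to geometric
progressions. Liu recently proved the worst-case bound
$O(N^{1.0242\ldots}\polylog N)$ for one progression with a rational ratio,
after adding unit companions $h+1$ to some of its gaps. By work of Zang, every
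rational ratio forces an exponent above one. We determine what happens for a
typical real ratio. For each fixed $\alpha>0$ and Lebesgue-almost every $R>1$,
Shellsort with the gaps $\lfloor\alpha R^t\rfloor$ and $1$, and no companions,
has worst-case cost
\[
  T(N)=N\exp\!\Bigl((1+o(1))\sqrt{2\log R\,\log N}\Bigr).
\]
The constant in the exponential is optimal: every fixed gap set with at most
$(1+o(1))\log_R N$ gaps below $N$ costs at least this much for infinitely many
$N$. In particular, an arbitrarily small change of Liu's ratio keeps all gaps
of that sequence below $10^{1000}$, makes the companions unnecessary, and
attains this optimum. The theorem does not name an individual ratio. When the
companions are kept, every rational multiple $R>1$ of $\pi$ gives the explicit
bound $N\exp(O(\sqrt{\log N}\log\log N))$.
\end{abstract}

\section{Introduction}

\subsection{Short sequences and the polynomial barrier}

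Shellsort is determined by its gaps. For each gap $h<N$, from the largest down
to $1$, it insertion-sorts the residue classes of positions modulo
$h$~\cite{shell}. A distance that is a nonnegative integer combination of
earlier gaps stays in order. A pass is therefore cheap when the gaps above it
generate all but a short initial range of the integers.

Pratt's sequence costs $O(N\log^2N)$ but has $\Theta(\log^2N)$
passes~\cite{pratt}. With $O(\log N)$ passes, the best possible worst case is
$N\exp(\Theta(\sqrt{\log N}))$. The lower bound is due to Poonen and to
Plaxton, Poonen, and Suel~\cite{poonen,pps}. The upper bound is due to Incerpi
and Sedgewick~\cite{is}, whose gaps are products designed to share large
factors. For growth rate $R$ their bound is
$O(N\exp\sqrt{8\log R\log N})$; see \cite[Section~5.2.1]{knuth}. Weiss and
Sedgewick suggested that the same order of overhead governs the sequences of
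practical interest~\cite{ws}. The recent $O(N\log N)$ bounds
\cite{duwan,wei} concern average or expected cost, not the worst case.

Practical rules such as Tokuda's~\cite{tokuda} have no designed common
factors. They simply round a geometric progression. Zang proved that a sequence
within bounded distance of a progression with rational ratio costs at least
$N^{1+c}$, for an explicit $c>0$ depending on the ratio, and raised the case of
irrational ratios~\cite{zang}. Liu matched Zang's exponent for a learned
progression $h_t=\lfloor\alpha R^t\rfloor$ with $R=2.331770333500036$, where it
equals $1.0242\ldots$~\cite{liu}. That proof adds a sparse set of unit
companions $h_s+1$, and Liu asks whether they can be omitted.

Two questions follow. How low can the cost of this construction go when the
ratio is no longer rational? And can rounding alone do the work of the
companions? We answer both for almost every ratio. The second remains open for
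Liu's exact rational ratio.

\subsection{From rational ratios to real ratios}

Liu's proof clears denominators over a window of larger gaps. A real ratio has
no denominator, so we work with frequencies. A window of gaps $a\le M$
\emph{resonates} if some $\xi\in(1/M,1/2]$ puts every $\xi a$ within $a/M$ of
an integer. A window that does not resonate generates all integers above
$M\polylog M$. In the other direction, a resonance yields a hard input, an idea
used by Zang and developed by Zhao and Ni~\cite{zang,zhaoni}. Pigeonholing
shows that the window starting at $h_t$ resonates until it has about
$\sqrt{2t}$ gaps. We prove that, for almost every ratio, resonance stops there.

There are two difficulties. First, all gaps depend on one real number, and the
window length grows. Even for the unrounded progression we need lower bounds
for $|P(R)|$ over integer polynomials of growing degree, with the exact
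constant. We obtain them by Sprind\v zuk's method~\cite{sprindzuk}.

Second, rounding can create resonances that the unrounded progression lacks.
There are too many candidate frequencies for a direct union bound. We show that
once the first gaps of a window are fixed, the relevant candidates span a space
of small dimension. The next gaps can then continue a resonance in very few
ways.

\subsection{Contributions}

Our results are as follows.

\begin{enumerate}
  \item \textbf{The worst case without companions.} For fixed $\alpha>0$ and
  almost every $R>1$, the gaps $\lfloor\alpha R^t\rfloor$ have worst-case cost
  $N\exp((1+o(1))\sqrt{2\log R\log N})$. This includes the rule
  $\lfloor R^t\rfloor$. The constant is half of that in the Incerpi--Sedgewick
  bound.

  \item \textbf{Optimality at the same pass count.} No fixed gap set with at
  most $(1+o(1))\log_RN$ gaps below $N$ achieves a smaller constant for all
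  large $N$. Gap tables chosen separately for each $N$ are outside this
  statement.

  \item \textbf{Explicit ratios with companions.} With Liu's companions, every
  rational multiple $R>1$ of $\pi$ gives cost
  $N\exp(O(\sqrt{\log N}\log\log N))$.
\end{enumerate}

\section{Rigidity of Real Ratios}
\label{sec:rigid}

\subsection{Notation and small polynomial values}

Logarithms without a base are natural, and $\|x\|$ is the distance from $x$ to
the nearest integer. Measure means Lebesgue outer measure. For
$P(z)=\sum_ic_iz^i\in\Z[z]$, define the weighted length
\[
  L_R(P)=\sum_i|c_i|R^i .
\]
It satisfies $L_R(PQ)\le L_R(P)L_R(Q)$, and $L_R(P)\ge R^{\deg P}$ for $P\ne0$.

\begin{proposition}[Weighted transcendence measure]
  \label{prop:measure}
  Almost every $R>1$ has the following property. For every $\varepsilon>0$ and
  all large $n$, every nonzero $P\in\Z[z]$ with $L_R(P)\le R^n$ satisfies
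  $|P(R)|\ge R^{-(1+\varepsilon)n^2/2}$.
\end{proposition}

Almost-everywhere bounds of the form $\exp(-O(n^2))$ go back to
Nesterenko~\cite{nesterenko}; see also \cite{amoroso} and
\cite[Chapter~8]{bugeaud}. Our application needs the exact constant for the
weighted length, so Appendix~\ref{app:measure} gives a full proof.

For explicit ratios we use Fel'dman's measure for $\pi$, in the form of
Nesterenko and Waldschmidt~\cite[Theorem~2]{nw}. If $P\in\Z[z]$ is nonzero,
$\deg P\le d$, and $\sum_i|c_i|\le L$ with $L\ge3$, then
\begin{equation}
  |P(\pi)|\ge\exp\bigl(-2\cdot10^6\,d\,(\log L+d\log d)(1+\log d)\bigr).
  \label{eq:pi}
\end{equation}

\subsection{Prescribed values and rigidity}

Fix $\alpha>0$. We call $R$ \emph{$(t,n)$-rigid} if every real $u$ with
\begin{equation}
  |u|\le\alpha R^t,\qquad \|uR^i\|\le R^{i-n}\quad(0\le i\le n)
  \label{eq:rigid}
\end{equation}
satisfies $|u|\le1/2$.

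\begin{proposition}[Rigid ratios]
  \label{prop:rigid}
  Let $\alpha>0$ be arbitrary.
  \begin{enumerate}
    \item If $R$ has the property in Proposition~\ref{prop:measure} and
    $\varepsilon>0$, then $R$ is
    $(t,\lceil(1+\varepsilon)\sqrt{2t}\,\rceil)$-rigid for all large $t$.
    \item If $R>1$ is a rational multiple of $\pi$, then for some constant $C$
    it is $(t,\lceil C\sqrt t\log t\rceil)$-rigid for all large $t$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  In both cases $R$ is transcendental. Let $1/2<|u|\le\alpha R^t$. It suffices
  to find $P\in\Z[z]$ with
  \[
    1/4\le|uP(R)|\le1/2,\qquad L_R(P)<R^n/4 .
  \]
  Indeed, $P$ then has degree at most $n$, and \eqref{eq:rigid} would give
  $\|uP(R)\|\le L_R(P)R^{-n}<1/4$.

  There are at least $R^{k(k+1)/2}(k+1)^{-k-1}$ integer polynomials of degree
  at most $k$ with $0\le c_i\le R^{k-i}/(k+1)$. Their values at $R$ lie in
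  $[0,R^k]$. Subtracting the two with closest values gives $P_k\ne0$ with
  \[
    L_R(P_k)\le R^k,\qquad
    y_k:=-\log_R|P_k(R)|\ge k^2/2-O(k\log k).
  \]

  Start from $y=\log_R(2|u|)\le t+O(1)$. Repeatedly subtract a number $y_k$
  that is no larger than the current remainder, until the remainder is at most
  a large constant $y_*$. The product $\Pi$ of the chosen $P_k$ satisfies
  $1\le2|u\Pi(R)|\le R^{y_*}$. Fix $P_*$ with $0<|P_*(R)|\le R^{-y_*}$. For a
  suitable bounded positive integer $c$, the polynomial $P=cP_*\Pi$ has
  $1/4\le|uP(R)|\le1/2$. Moreover, $\log_RL_R(P)$ is at most $O(1)$ plus the
  sum of the chosen indices $k$. It remains to choose these indices.

  In part 1 we have $y_k\sim k^2/2$. Fix a small $\delta>0$, and at remainder
  $z>y_*$ choose $k=\lfloor(1-\delta)\sqrt{2z}\rfloor$. Then
  $(1-3\delta)z\le y_k\le z$. The chosen indices sum to at most
  $\sqrt{2y}/(1-\sqrt{3\delta})$, which suffices for small $\delta$.

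  In part 2, write $R=a\pi/b$ and apply \eqref{eq:pi} to $b^kP_k(az/b)$. This
  gives $k^2/3\le y_k=O(k^2\log^2k)$ for large $k$. At remainder $z$ choose
  $k=\lfloor c_0\sqrt z/\log z\rfloor$, with $c_0>0$ small enough that
  $y_k\le z$. The remainder stays in a range $(Z/2,Z]$ for $O(\log^2Z)$ steps,
  and the indices used there sum to $O(\sqrt Z\log Z)$. Summing over dyadic
  ranges gives $O(\sqrt t\log t)$.
\end{proof}

\section{A Sharp Subpolynomial Overhead}
\label{sec:main}

\subsection{Gap sets and main theorem}

A \emph{gap set} $\cH$ is a set of positive integers containing $1$. On $N$
keys, Shellsort uses its members below $N$ in decreasing order. Let $T_\cH(N)$
be the worst-case number of comparisons and moves.

Put $h_t=\lfloor\alpha R^t\rfloor$. A gap set is \emph{plain} with parameters
$(\alpha,R)$ if it differs from $\{h_t:t\ge0\}$ in finitely many elements. This
allows any tuned prefix. It is \emph{completed} if it is the union of a plain
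set and Liu's companions
\[
  \{h_{s_r}+1:r\ge0\},\qquad
  s_0=2724,\quad s_{r+1}=s_r+\lceil\log(s_r+2)\rceil .
\]

\begin{theorem}[Main bound]
  \label{thm:main}
  \leavevmode
  \begin{enumerate}
    \item Fix $\alpha>0$. For almost every $R>1$, every plain gap set with
    parameters $(\alpha,R)$ satisfies
    \begin{equation}
      \boxed{T_\cH(N)=N\exp\!\Bigl((1+o(1))\sqrt{2\log R\,\log N}\Bigr).}
      \label{eq:main}
    \end{equation}
    \item For almost every $R>1$, equation \eqref{eq:main} holds for the
    completed gap sets with ratio $R$ and every $\alpha>0$.
    \item If $R>1$ is a rational multiple of $\pi$, then every completed gap
    set with ratio $R$ satisfies
    $T_\cH(N)\le N\exp(O(\sqrt{\log N}\log\log N))$.
    \item Let $R>1$, and let $\cH$ be any gap set with
    $\liminf_N|\cH\cap[1,N]|/\log_RN\le1$. Then
    \[
      \limsup_{N\to\infty}\frac{\log(T_\cH(N)/N)}{\sqrt{\log N}}
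      \ge\sqrt{2\log R}.
    \]
  \end{enumerate}
\end{theorem}

For example, Liu's executable sequence is
$\{1,3,8,20,47,116,300,585\}\cup\{h_t:t\ge12\}$, with
\[
  \alpha=\frac{420574650882923}{7668945023518835},\qquad
  R=\frac{582942583375009}{250000000000000}.
\]
The floor is right-continuous. Hence there is $\delta>0$ such that replacing
$R$ by any $R'\in(R,R+\delta)$ changes no gap below $10^{1000}$. For almost
every such $R'$, the resulting plain set has worst-case cost
$N\exp((c+o(1))\sqrt{\log N})$, where $c=\sqrt{2\log R'}=1.3012\ldots$. The
same interval also contains rational multiples of $\pi$.

We first prove the upper bounds, one window at a time. The lower bounds are in
Section~\ref{sec:lower}.

\subsection{One pass as a resonance problem}

Suppose that the gaps executed before $d$ generate every integer at least $D$.
By the Frobenius pass lemma~\cite[Lemma~1]{is}, no pair at such a distance is
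inverted, and the $d$-pass costs $O(N(1+D/d))$. Every pass also costs
$O(N^2/d)$. Thus
\begin{equation}
  \cost_d(N)=O\bigl(\min\{N^2/d,\ N(1+D/d)\}\bigr).
  \label{eq:pass}
\end{equation}

A \emph{resonance} of a set $\cA$ of positive integers at scale $M$ is a number
$\xi\in(1/M,1/2]$ such that
\[
  \|\xi a\|\le a/M\qquad\text{for all }a\in\cA .
\]
Enlarging $\cA$ cannot create a resonance. The next lemma is a standard kind of
Fourier transference statement.

\begin{lemma}[Conductor without resonance]
  \label{lem:conductor}
  Let $\cA\subseteq[1,M]$ be a set of integers with $\min\cA\le M/6$ and no
  resonance at scale $M$. Then every integer at least
  $|\cA|M\lceil3\log M\rceil$ is a nonnegative integer combination of $\cA$.
\end{lemma}

\begin{proof}
  Put $s=\lceil3\log M\rceil$ and $L_a=\lceil M/a\rceil$. Let
  $X=\sum_{a\in\cA}\sum_{l=1}^saU_{a,l}$, where the $U_{a,l}$ are independent
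  and uniform on $\{0,\ldots,L_a-1\}$. The largest value $D$ of $X$ is at most
  $s|\cA|M$. Let $X'$ be an independent copy, and put
  $F(\xi)=|\mathbb E e^{2\pi i\xi X}|^2$.

  If $1/M<|\xi|\le1/2$, some $a\in\cA$ has $\|\xi a\|>a/M$. For this $a$,
  \[
    \bigl|\mathbb E e^{2\pi i\xi aU_{a,l}}\bigr|
    \le\frac1{2L_a\|\xi a\|}\le\frac12,
  \]
  so $F(\xi)\le4^{-s}$. Also $\int_{-1/2}^{1/2}F=\Pr[X=X']\ge1/(D+1)$. For an
  integer $0\le b\le M/6$ we have $\cos(2\pi b\xi)\ge1/2$ when $|\xi|\le1/M$.
  Hence
  \[
    \Pr[X-X'=b]=\int_{-1/2}^{1/2}F(\xi)\cos(2\pi b\xi)\,d\xi
    \ge\frac1{2(D+1)}-\frac32\,4^{-s}>0,
  \]
  since $D\le sM^2$, $4^s\ge M^4$, and $M\ge6$. Both $X$ and $D-X'$ are
  nonnegative combinations of $\cA$, so $D+b$ is one too. Adding copies of
  $\min\cA$ gives every integer at least $D$.
\end{proof}

For an index $t$, we write from now on
\[
  x_i=\alpha R^{t+i},\qquad a_i=\lfloor x_i\rfloor=h_{t+i}.
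\]
The \emph{window of length $m$} at $t$ is $\cH\cap[a_0,x_m]$, taken at scale
$M=x_m$. For a plain or completed set and large $t$, it contains
$a_0,\ldots,a_m$.

\subsection{Windows with a unit pair}

A unit pair forces the frequency to be so small that rounding does not matter.

\begin{lemma}[Completed windows]
  \label{lem:completed}
  Let $\cH$ be completed, let $t$ be large, and let $R$ be $(t,n)$-rigid. Then
  the window of length $m=n+\lceil\log(t+2)\rceil+\lceil\log_R4\rceil$ at $t$
  has no resonance.
\end{lemma}

\begin{proof}
  The window contains $a_j$ and $a_j+1$ for some
  $0\le j\le\lceil\log(t+2)\rceil$. A resonance would satisfy
  \[
    \xi\le\|\xi a_j\|+\|\xi(a_j+1)\|\le3R^{j-m}.
  \]
  For $u=\xi x_0$ and $0\le i\le n$, this gives
  $\|uR^i\|\le R^{i-m}+\xi\le R^{i-n}$. Rigidity yields $\xi a_0\le1/2$.
  Therefore $\xi a_0=\|\xi a_0\|\le a_0/M$, contrary to $\xi>1/M$.
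\end{proof}

\subsection{Windows without companions}

Fix $\alpha>0$, $\varepsilon>0$, and an interval $I=[R_0,R_1]$ with $R_0>1$.
Constants in this subsection depend only on these data. Set
\begin{equation}
  n=\lceil(1+\varepsilon)\sqrt{2t}\,\rceil,\qquad
  k=\lceil t^{2/5}\rceil,\qquad
  \ell=\lceil t^{1/5}\rceil .
  \label{eq:scales}
\end{equation}

\begin{proposition}[Rounding rarely resonates]
  \label{prop:plain}
  Let $B_t$ be the set of $(t,n)$-rigid ratios $R\in I$ for which
  $\{a_0,\ldots,a_{n+5k}\}$ has a resonance at scale $M=x_{n+5k}$. For large
  $t$, the measure of $B_t$ is at most $\exp(-\Omega(t^{1/5}))$.
\end{proposition}

\begin{proof}
  View $x_i$ and $a_i$ as nondecreasing functions of $R>0$. For
  $0\le i\le n+\ell$, an \emph{$i$-interval} is a level set of $a_i$ that meets
  $I$. The $i$-intervals have total length $O(1)$. On each of them $x_i$ varies
  by a factor $1+O(R_0^{-t})$. The same then holds for every power $R^j$ with
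  $|j|=O(t)$, and for the derivatives of all $x_j$ in the window. We also use
  \begin{equation}
    \frac{dx_j}{dx_i}=\frac{t+j}{t+i}\,R^{j-i}.
    \label{eq:derivative}
  \end{equation}

  For each $R\in B_t$ choose a resonance $\xi$. By Dirichlet's theorem there
  are integers $b$ and $1\le q\le R^{2k}$ with $\eta:=|q\xi-b|\le R^{-2k}$.
  Throughout the window,
  \begin{equation}
    \|\eta a_i\|\le qa_i/M\le R^{i-n-3k}.
    \label{eq:eta}
  \end{equation}
  We divide $B_t$ according to the size of $\eta$.

  \medskip\noindent
  \emph{Step 1: a very small $\eta$ gives a common divisor.}
  Suppose $\eta\le R^{-n-2k}$. Then $u=\eta x_0$ satisfies \eqref{eq:rigid},
  because $\|uR^i\|\le\|\eta a_i\|+\eta$. Rigidity gives $\eta a_0\le1/2$, so
  $\eta a_0=\|\eta a_0\|\le qa_0/M$. Thus $|\xi-b/q|\le1/M$, and in particular
  $b/q$ is not an integer. For $i\le n$,
  \[
    \|a_ib/q\|\le2a_i/M\le2R^{-4k}<1/q ,
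  \]
  so $a_ib/q$ is an integer. Hence some integer $2\le g\le R_1^{2k}$ divides
  all of $a_0,\ldots,a_n$.

  Fix such a $g$. Choose $s=\Theta(\log g)$ so that, by \eqref{eq:derivative},
  $x_{i+s}$ covers a range of length $\Lambda\ge10g$ on each $i$-interval $J$.
  This range meets at most $\Lambda/g+2$ intervals $[A,A+1)$ with $g\mid A$.
  The corresponding $(i+s)$-intervals have total length at most
  \[
    (1+o(1))\Bigl(\frac1g+\frac2\Lambda\Bigr)|J|\le\frac3{2g}\,|J|.
  \]
  Iterate over $i=0,s,2s,\ldots$. The ratios for which $g$ divides
  $a_0,\ldots,a_n$ have measure
  $O((3/(2g))^{\lfloor n/s\rfloor})=e^{-\Omega(n)}$. This is uniform in $g$,
  since $s=O(k)=o(n)$. Summing over $g\le R_1^{2k}$ still gives
  $e^{-\Omega(n)}$.

  \medskip\noindent
  \emph{Step 2: the other resonances span a small space.}
  For each remaining ratio there is $1\le j\le n$ with
  \begin{equation}
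    R^{j-1-n-2k}<\eta\le R^{j-n-2k}.
    \label{eq:level}
  \end{equation}
  Fix $j$ and a $j$-interval $J$. By \eqref{eq:derivative}, each $a_i$ with
  $i<j$ jumps at most once on $J$. Thus $(a_0,\ldots,a_j)$ takes at most $n+1$
  values there. Fix one value, and let $B$ be the set of ratios in $B_t\cap J$
  that have this value and satisfy \eqref{eq:level}. Assume $B\ne\emptyset$,
  choose $R_*\in B$, and mark its quantities with a star.

  For $R\in B$ and $0\le i\le n+\ell$, let $v_i$ be the integer nearest to
  $\eta a_i$. This defines $v(R)\in\Z^{n+\ell+1}$. We have $a_i=a_i^*$ for
  $i\le j$, and $|a_i-a_i^*|=O(R_*^{i-j})$ for $i>j$. By \eqref{eq:eta} and
  \eqref{eq:level},
  \begin{equation}
    |v_i-\eta a_i^*|=O(R_*^{i-n-2k}).
    \label{eq:reference}
  \end{equation}

  Choose an integer $\rho=O(n/k)=O(t^{1/10})$ with
  $R_0^{k\rho/2}>R_1^{2n}+1$. We claim that the vectors $v(R)$, $R\in B$, span
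  a space $\Gamma$ of dimension less than $\rho$. Suppose instead that
  $v^{(1)},\ldots,v^{(\rho)}$ are independent, with associated numbers
  $\eta^{(1)},\ldots,\eta^{(\rho)}$. The sums $\sum_lc_l\eta^{(l)}$ with
  integers $0\le c_l\le R_0^{k/2}$ lie in $[0,1]$, so two of them differ by at
  most $R_1^{-2n}$. Subtraction gives integers $|c_l|\le R_0^{k/2}$, not all
  zero, for which $\zeta=\sum_lc_l\eta^{(l)}$ satisfies $|\zeta|\le R_1^{-2n}$.

  Put $w=\sum_lc_lv^{(l)}\ne0$ and $u=\zeta x_0^*$. By \eqref{eq:reference},
  \[
    |w_i-uR_*^i|
    \le O\bigl(\rho R_0^{k/2}R_*^{i-n-2k}\bigr)+|\zeta|
    \le R_*^{i-n-k}\qquad(0\le i\le n+\ell).
  \]
  Since $R_*$ is rigid, $|u|\le1/2$. The case $i=0$ now gives $w_0=0$ and then
  $|u|\le R_*^{-n-k}$. Hence $|w_i|\le2R_*^{\ell-k}<1$ for every $i$. So $w=0$,
  and this contradiction proves the claim.

  \medskip\noindent
  \emph{Step 3: few continuations lie near a small space.}
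  For $R\in B$, put $z(R)=(a_{j+1},\ldots,a_{j+\ell})$. By \eqref{eq:eta} and
  the lower bound in \eqref{eq:level},
  \[
    |a_i-v_i/\eta|\le R^{\ell+1-k}\le R_0^{-k/2}\qquad(j<i\le j+\ell).
  \]
  Thus each integer vector $z(R)-z(R_*)$ is within $2R_0^{-k/2}$, in every
  coordinate, of a vector in the projection of $\Gamma$ to these coordinates.
  Its entries are $O(R_1^\ell)$. Form a matrix from any $\rho$ of these
  differences. It is entrywise close to a matrix of rank less than $\rho$, so
  each $\rho\times\rho$ minor has absolute value at most
  \[
    \rho!\,\rho\,\bigl(O(R_1^\ell)\bigr)^\rho R_0^{-k/2}
    =\exp\bigl(O(t^{3/10})-\Omega(t^{2/5})\bigr)<1 .
  \]
  These minors are integers and therefore vanish. So all $z(R)$, $R\in B$, lie
  in one affine space of dimension less than $\rho$.

  We count them by a pivot argument, as in Odlyzko~\cite{odlyzko}. In this
  affine space, all but fewer than $\rho$ coordinates are determined by the
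  preceding coordinates. At each remaining coordinate, $a_i$ has $O(1)$
  possible values once $a_{i-1}$ is known, by \eqref{eq:derivative}. Hence
  $z(R)$ takes $e^{O(\rho)}$ values on $B$. Each value confines $R$ to a
  $(j+\ell)$-interval, whose length is $O(R_0^{-\ell}|J|)$.

  Sum over the values of $(a_0,\ldots,a_j)$, over $J$, and over $j$. The ratios
  not covered by Step 1 have measure at most
  \[
    n(n+1)\,e^{O(\rho)}R_0^{-\ell}=\exp(-\Omega(t^{1/5})).\qedhere
  \]
\end{proof}

\subsection{Summing the passes}

\begin{proposition}[From windows to total cost]
  \label{prop:sum}
  Let $\cH$ be plain or completed. Let $m(t)$ be a nondecreasing, unbounded
  integer sequence such that, for all large $t$, the window of length $m(t)$ at
  $t$ has no resonance. If $\tau$ is the least index with $h_\tau\ge N$, then
  \[
    T_\cH(N)=O\bigl(NR^{m(\tau)}\log^3N\bigr).
  \]
\end{proposition}

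\begin{proof}
  Fix a large $t_0$, and assume $\tau\ge t_0$. For a gap $d<N$, let $t\ge t_0$
  be the least index with $h_t>d$. Then $t\le\tau$ and $\alpha R^t=O(d)$, also
  when $d$ belongs to a tuned prefix. The window at $t$ therefore has scale
  $M=O(dR^{m(\tau)})$.

  If $M\ge N$, the first term in \eqref{eq:pass} is $O(NM/d)$. If $M<N$, the
  whole window has been executed before $d$. It has $O(\log N)$ elements, so
  Lemma~\ref{lem:conductor} gives $D=O(M\log^2N)$ in the second term. In both
  cases the pass costs $O(NR^{m(\tau)}\log^2N)$. There are $O(\log N)$ passes.
\end{proof}

Note that $\tau=\log_RN+O(1)$ and
$R^{\sqrt{2\log_RN}}=\exp\sqrt{2\log R\log N}$.

For part 1 of Theorem~\ref{thm:main}, the measures in
Proposition~\ref{prop:plain} are summable. By Borel--Cantelli, almost every
$R\in I$ lies in only finitely many $B_t$. By Propositions~\ref{prop:measure}
and~\ref{prop:rigid}, almost every $R$ is also $(t,n)$-rigid for all large $t$.
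For these ratios Proposition~\ref{prop:sum} applies with
\[
  m(t)=n+5k=(1+\varepsilon+o(1))\sqrt{2t}.
\]
Taking countably many $\varepsilon\to0$ and countably many intervals $I$ proves
the upper bound in part 1.

For parts 2 and 3, combine Proposition~\ref{prop:rigid} with
Lemma~\ref{lem:completed}. The window lengths are
$(1+\varepsilon+o(1))\sqrt{2t}$ and $O(\sqrt t\log t)$, respectively, and
Proposition~\ref{prop:sum} gives the stated upper bounds.

\subsection{A lower bound with the same constant}
\label{sec:lower}

Inputs on which all large gaps do nothing appear in \cite{ws,poonen}, and
Dirichlet's principle is applied to the large gaps in \cite{zang,zhaoni}. To
obtain the exact constant, we give each gap $h$ its own tolerance $h/N$.

\begin{lemma}[Hard input from a resonance]
  \label{lem:lower}
  There is an absolute constant $c_1>0$ with the following property. For every
  gap set $\cH$ and every $K\ge1$, if
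  \begin{equation}
    \prod_{\substack{h\in\cH\\N/K<h<N}}\frac{2N}h\le\frac N{64},
    \label{eq:product}
  \end{equation}
  then $T_\cH(N)\ge c_1NK$.
\end{lemma}

\begin{proof}
  The hypothesis forces $N\ge64$. For each gap $h$ in the product, cut the
  circle into $\lceil N/h\rceil\le2N/h$ equal arcs. By \eqref{eq:product}, some
  product of arcs contains the point $(jh/N)_h$ for at least $64$ values of
  $j\in\{0,\ldots,N-1\}$. Only $62$ nonzero residues $j$ have $\|j/N\|<32/N$.
  Taking a difference gives $\xi\in[32/N,1/2]$ with $\|\xi h\|\le h/N$ for all
  these gaps.

  For a phase $\varphi\in[0,1)$, put the key
  \[
    f(x)=x+N\|\xi x+\varphi\|
  \]
  at position $x\in\{1,\ldots,N\}$, and break ties by position. For each gap
  $h>N/K$ we have $f(x+h)\ge f(x)$, so these passes change nothing.

  The integer $b_0=\lfloor1/(2\xi)\rfloor\le N/64$ has $\|\xi b_0\|\ge1/4$. For
  every $b$, at least one of $\|\xi b\|$ and $\|\xi(b+b_0)\|$ is therefore at
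  least $1/8$. So at least $N/64$ integers $1\le b\le N/16$ have
  $\|\xi b\|\ge1/8$. Fix such a $b$ and a position $x\le N-b$, and choose
  $\varphi$ uniformly. With probability $1/16$ we have
  $\|\xi(x+b)+\varphi\|<1/32$. In that event $\|\xi x+\varphi\|>3/32$, and
  hence $f(x)>f(x+b)$.

  Some phase thus gives $\Omega(N^2)$ inversions. An insertion step in the
  $h$-pass exchanges two keys at distance $h$ and removes fewer than $2h$
  inversions. Only gaps $h\le N/K$ act, so $\Omega(NK)$ steps are needed.
\end{proof}

Let $\cH$ be plain or completed, with any parameters. Take $K=R^k$ with
$k=\lfloor(1-\varepsilon)\sqrt{2\log_RN}\rfloor$. The range $(N/K,N)$ contains
$k+O(1)$ terms $h_t$, and the $i$th largest has $N/h_t=O(R^i)$. It contains
$o(k)$ companions, each contributing at most $2R^k$ to the product. The left
side of \eqref{eq:product} is therefore at most
\[
  R^{k^2/2+o(k^2)}=N^{(1-\varepsilon)^2+o(1)}.
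\]
Lemma~\ref{lem:lower} applies for all large $N$. Letting $\varepsilon\to0$
completes parts 1 and 2 of Theorem~\ref{thm:main}.

For part 4, suppose that the upper limit is smaller than some
$c\in(0,\sqrt{2\log R})$. Put $K(N)=\exp(c\sqrt{\log N})$. Then
\eqref{eq:product} fails for all large $N$, so
\[
  \sum_{\substack{h\in\cH\\N/K(N)<h<N}}\log\frac{2N}h>\log N-\log64 .
\]
Divide by $N\log N$ and sum over the large $N\le X$. The right side gives
$(1+o(1))\log X$. Each fixed gap contributes a bounded amount to the left side.
A large gap $h$ occurs only when $0<\log(N/h)<(c+o(1))\sqrt{\log h}$, so it
contributes at most
\[
  \frac{1+o(1)}{\log h}\int_0^{(c+o(1))\sqrt{\log h}}(y+\log2)\,dy
  =\frac{c^2}2+o(1).
\]
Hence $|\cH\cap[1,X]|\ge(2/c^2-o(1))\log X$. Since $2/c^2>1/\log R$, this
contradicts the hypothesis. Theorem~\ref{thm:main} is proved.

\section{Conclusion}

The polynomial overhead of a rational-geometric sequence comes from the
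arithmetic of its ratio. For fixed $\alpha$ and almost every real ratio,
rounding alone gives the cost in \eqref{eq:main}, and no fixed gap set with the
same asymptotic number of passes has a smaller constant. These statements are
asymptotic. They do not compare sequences at practical input sizes.

Two questions remain. Can one name a ratio for which a plain gap set satisfies
\eqref{eq:main}? And does Liu's exact rational sequence keep its exponent
without companions? A positive answer to either must show, among other things,
that a specific sequence $\lfloor\alpha R^t\rfloor$ is not eventually even.
Our argument excludes this only in measure.

\appendix
\section{Technical Details for the Transcendence Measure}
\label{app:measure}

This appendix proves Proposition~\ref{prop:measure}. The two main tools,
resultants and differences of polynomials that are small on one interval, come
from Sprind\v zuk's work in fixed degree~\cite{sprindzuk}.

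\subsection{A multiplicative size}

Fix $r>1$ and a bounded real interval $I$. For a nonzero integer polynomial
$P=a\prod_{i=1}^p(z-\beta_i)$, its Mahler measure on the circle of radius $r$
is
\[
  \mu(P)=|a|\prod_i\max(r,|\beta_i|)
  =\exp\int_0^1\log|P(re^{2\pi i\varphi})|\,d\varphi .
\]
It is multiplicative, and $r^p\le\mu(P)\le L_r(P)$. Only finitely many $P$ have
$\mu(P)$ below a given bound. Put
\[
  V=V_n=\tfrac12n^2\log r .
\]
Let $E_w$ be the set of transcendental $x\in I$ such that, for infinitely many
$n$, some $P\ne0$ has $\mu(P)\le r^n$ and $|P(x)|\le e^{-wV_n}$. We prove that
\begin{equation}
  E_w\text{ has measure zero for every }w>1 .
  \label{eq:null}
\end{equation}

This implies Proposition~\ref{prop:measure}. Almost every $R>1$ is
transcendental and avoids $E_w$ for all rational $r,w>1$ and all $I$. If $r<R$
and $L_R(P)\le R^n$, then $\mu(P)\le r^{\lceil n\log R/\log r\rceil}$. For
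large $n$ this gives
\[
  -\log|P(R)|\le(w+o(1))\frac{n^2\log^2R}{2\log r}.
\]
Now take $w$ close to $1$ and $r$ close to $R$.

\subsection{Irreducible factors and their types}

Fix $w>1$ and put $Y=\lceil wV\rceil$. Constants may depend on $r$, $I$, and
$w$. A \emph{marked polynomial} of level $n$ consists of
\begin{itemize}
  \item a nonconstant irreducible $P\in\Z[z]$ with $a>0$ and $\mu(P)\le r^n$;
  \item an ordering $\beta_1,\ldots,\beta_p$ of its roots; and
  \item integers $k_1\ge\cdots\ge k_p\ge0$ with sum $Y$.
\end{itemize}
Put $k_2=0$ if $p=1$. The marked polynomial \emph{catches} $x\in I$ if
\[
  |x-\beta_i|\le\frac{e^{-k_i}}{3n}\qquad\text{whenever }k_i>0 .
\]

\begin{lemma}[Irreducible reduction]
  \label{lem:irreducible}
  If $w'>w$, every $x\in E_{w'}$ is caught at infinitely many levels.
\end{lemma}

\begin{proof}
  Fix $w<w''<w'$ and write $s(Q)=\log_r\mu(Q)$. Infinitely many nonconstant
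  irreducible $Q$ satisfy $-\log_r|Q(x)|\ge w''s(Q)^2/2$. Otherwise there is
  $C\ge0$ with $-\log_r|Q(x)|\le w''s(Q)^2/2+C$ for every such $Q$. A
  polynomial $P$ with $\mu(P)\le r^n$ has at most $n$ nonconstant factors, and
  their sizes $s(Q)$ sum to at most $n$. We would get
  $-\log_r|P(x)|\le w''n^2/2+Cn$, contrary to $x\in E_{w'}$.

  For each of the infinitely many $Q$, take $n=\lceil s(Q)\rceil$. Since
  $|a|\ge1$, we have $\sum_i\log(1/|x-\beta_i|)\ge(w''-o(1))V$. The integers
  $\max\{0,\lfloor-\log(3n|x-\beta_i|)\rfloor\}$ therefore sum to at least
  $(w''-o(1))V-O(n\log n)\ge Y$ for large $n$. Lower them until their sum is
  $Y$, and order the roots accordingly.
\end{proof}

Let $\zeta_i$ be a point of $n^{-2}\Z[\sqrt{-1}]$ nearest to $\beta_i$. The
\emph{type} of a marked polynomial is $(p,a,(k_i),(\zeta_i))$. There are
$e^{O(n\log n)}$ types of level $n$. Indeed, $p\le n$ and $a\le r^n$, and there
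are at most $(Y+1)^n$ choices for $(k_i)$. Also
$\prod_i\max(1,|\zeta_i|)\le(2r)^n$, so the number of choices for $(\zeta_i)$
is at most
\[
  (2r)^{3n}\Bigl(\sum_\zeta\max(1,|\zeta|)^{-3}\Bigr)^n
  =\bigl(O(n^4)\bigr)^n .
\]

\subsection{Resultants and discriminants}

\begin{lemma}[Root energy]
  \label{lem:energy}
  If $\mu(P)\le r^n$, then
  \[
    |a|^{2p}\prod_{i\ne j}\max(|\beta_i-\beta_j|,1/n)\le e^{2V+O(n\log n)} .
  \]
\end{lemma}

\begin{proof}
  Hadamard's inequality for the Vandermonde matrix of $z_1/r,\ldots,z_p/r$
  gives
  \[
    \prod_{i\ne j}|z_i-z_j|
    \le p^p\,r^{-p(p-1)}\prod_i\max(r,|z_i|)^{2(p-1)} .
  \]
  Take $z_i=\beta_i+\omega_i/n$, with the $\omega_i$ independent and uniform on
  the unit circle. Two applications of Jensen's formula give
  $\mathbb E\log|z_i-z_j|\ge\log\max(|\beta_i-\beta_j|,1/n)$. Also
  $\max(r,|z_i|)\le(1+1/n)\max(r,|\beta_i|)$. After taking expected logarithms,
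  the product in the lemma is at most $e^{O(n\log n)}r^{2pn-p^2}$. Finally,
  $r^{2pn-p^2}\le r^{n^2}=e^{2V}$.
\end{proof}

We draw two consequences. First, if $P$ catches a point, then
$|\beta_i-\beta_j|\le e^{-\min(k_i,k_j)}/n$ whenever this minimum is positive.
The discriminant of $P$ is a nonzero integer, so Lemma~\ref{lem:energy} gives
$2\sum_i(i-1)k_i\le2V+O(n\log n)$. For large $n$ it follows that
\begin{equation}
  k_1\ge Y-V-O(n\log n)\ge(w-1)V/2 .
  \label{eq:k1}
\end{equation}

Second, let $P\ne Q$ have markings of the same type, with roots $\beta_i$ and
$\gamma_j$. Suppose numbers $g_{ij}\ge0$ satisfy
$|\beta_i-\gamma_j|\le e^{-g_{ij}}/n$ whenever $g_{ij}>0$. Since
$|\beta_j-\gamma_j|\le2n^{-2}$, all pairs then satisfy
\[
  |\beta_i-\gamma_j|\le(1+2/n)\,e^{-g_{ij}}\max(|\beta_i-\beta_j|,1/n).
\]
The resultant $a^{2p}\prod_{i,j}(\beta_i-\gamma_j)$ is a nonzero integer. Hence
\begin{equation}
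  \sum_{i,j}g_{ij}\le2V+O(n\log n).
  \label{eq:resultant}
\end{equation}

\subsection{Clustered roots}

For a type, put $S=\sum_{i,j}\min(k_i,k_j)=\sum_i(2i-1)k_i$. Then
\begin{equation}
  S\ge Y,\qquad S\ge2Y-(k_1-k_2).
  \label{eq:S}
\end{equation}

\begin{lemma}[Clustered types]
  \label{lem:clustered}
  Fix $\lambda>2$. For large $n$, the points caught by any one type with
  $S\ge\lambda V$ form a set of measure $e^{-\Omega(n^2)}$.
\end{lemma}

\begin{proof}
  Choose $\delta>0$ with $(1-\delta)\lambda>2$. Cover $I$ by consecutive
  intervals of length $e^{-(1-\delta)k_1}/(3n)$. Suppose distinct polynomials
  of the type catch points of the same interval. By the triangle inequality we
  may take $g_{ij}=(1-\delta)\min(k_i,k_j)$, which contradicts
  \eqref{eq:resultant}. The caught points of each interval therefore lie within
  $e^{-k_1}/(3n)$ of the roots of a single polynomial. They occupy a fraction
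  at most $2ne^{-\delta k_1}$ of the interval. Now use \eqref{eq:k1}.
\end{proof}

\subsection{An isolated root}

For $1<w\le2$, define
\[
  \theta=\frac{w-1}4,\qquad
  f(w)=\frac{w-2\theta-\theta^2}{(1-\theta)^2}
      =w+\frac{\theta^2(7-w)}{(1-\theta)^2}>w .
\]

\begin{lemma}[Isolated types]
  \label{lem:isolated}
  Let $1<w\le2$, let $n$ be large, and fix a type with $k_1-k_2>(w-1)V$.
  Outside a set of measure $e^{-\Omega(n^2)}$, every point $x$ caught by this
  type admits a nonzero $D\in\Z[z]$ with
  \[
    \mu(D)\le r^{n'},\qquad |D(x)|\le e^{-(f(w)-o(1))V_{n'}},
  \]
  where $n'=(1-\theta)n+O(1)$ is an integer.
\end{lemma}

\begin{proof}
  Put $\sigma=(2\theta+\theta^2)V<k_1-k_2$. Cover $I$ by consecutive intervals
  $J$ of length $e^{\sigma-k_1}/(3n)$. If at most $e^{\sigma-\theta^2V/2}$
  distinct polynomials of the type catch points of $J$, then the caught
  fraction of $J$ is at most $2ne^{-\theta^2V/2}$. These points form the
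  exceptional set.

  Suppose instead that more than $e^{2\theta V+\theta^2V/2}$ polynomials catch
  points of $J$. Let $P$ be one of them, and let $x\in J$. Then
  $|x-\beta_1|\le e^{\sigma-k_1}$. For $i\ge2$ with $k_i>0$ we have
  $|x-\beta_i|\le e^{-k_i}$, because $k_1-\sigma>k_2$. For the other roots,
  $|x-\beta_i|=O(\max(r,|\beta_i|))$. Hence
  \begin{equation}
    |P(x)|\le e^{\sigma-Y+O(n)}\qquad(x\in J).
    \label{eq:smallonJ}
  \end{equation}

  On real polynomials of degree at most $p$, use the norm
  \[
    Q\longmapsto\max_{|z|=r}\frac{|Q(z)|}{W(z)},\qquad
    W(z)=a\prod_i\bigl(|z-\zeta_i|+n^{-2}\bigr).
  \]
  Every polynomial of the type lies in its unit ball. By comparison of volumes,
  an $r^{-\theta n}$-separated subset of this ball has at most
  $(1+2r^{\theta n})^{n+1}=e^{2\theta V+O(n)}$ points. Two of our polynomials
  therefore have a difference $D\ne0$ of norm at most $r^{-\theta n}$.

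  We have $W(z)\le|P(z)|\prod_i(1+2n^{-2}/|z-\beta_i|)$. Use
  $\log(1+y)\le\sqrt y$ and the fact that the mean of $|z-\beta|^{-1/2}$ over
  $|z|=r$ is bounded uniformly in $\beta$. It follows that the mean of $\log W$
  is at most $\log\mu(P)+O(1)$. Thus $\mu(D)\le r^{(1-\theta)n+O(1)}$. Finally,
  \eqref{eq:smallonJ} gives $|D(x)|\le e^{-(w-2\theta-\theta^2)V+O(n)}$ on $J$,
  and $V_{n'}=((1-\theta)^2+o(1))V$.
\end{proof}

\subsection{Summing over types}

The bounds $e^{-\Omega(n^2)}$ remain summable over all $e^{O(n\log n)}$ types
and all levels $n$, so Borel--Cantelli applies to the exceptional sets.

If $w>2$, the first inequality in \eqref{eq:S} puts every type under
Lemma~\ref{lem:clustered}. Almost every point is then caught at only finitely
many levels. By Lemma~\ref{lem:irreducible}, $E_{w'}$ is null for all $w'>2$.
Hence
\[
  w_*:=\inf\{w>1:E_w\text{ is null}\}\le2 .
\]

Suppose $w_*>1$. Since $f$ is continuous and $f(w_*)>w_*$, we can choose
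$1<w<w_*<w_1<f(w)$. Consider the types for this $w$. Those with
$k_1-k_2\le(w-1)V$ have $S\ge(w+1)V$ by \eqref{eq:S}, so
Lemma~\ref{lem:clustered} covers them. Lemma~\ref{lem:isolated} covers all
others. Thus almost every transcendental point caught at infinitely many levels
belongs to $E_{w_1}$, which is null. By Lemma~\ref{lem:irreducible}, $E_{w'}$
is null for every $w'>w$, contrary to $w<w_*$. Therefore $w_*=1$. This proves
\eqref{eq:null} and Proposition~\ref{prop:measure}.

\end{document}
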